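\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\RL}{{\mathbb R}}
\newcommand{\IND}{{\mathbb I}}
\newcommand{\BBP}{{\mathbb P}}
\newcommand{\BBE}{{\mathbb E}}
\newcommand{\qed}{\hfill$\Box$\par\medbreak}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{A smoothing proof of the finite-sample bounds\\
for asymmetric binary hypothesis testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A simple proof is given of the finite-sample bounds of Lungu and
Kontoyiannis for binary hypothesis tests in which one error probability
must decay at a prescribed exponential rate. A single independent random
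variable is added to the log-likelihood ratio. The sum has an explicit
density, which can be bounded from both sides in a few lines. This
gives the converse without any Gaussian approximation, under weaker
assumptions, with a better constant, and for a larger range of sample
sizes. It also gives the achievability bound, where the
Berry-Ess\'{e}en theorem is needed only to reproduce a factor
$\sqrt{2\pi}$ inside the original constant.
\end{abstract}

\section{Introduction}

\subsection{Binary hypothesis testing}

We observe $n$ independent and identically distributed (i.i.d.) samples
with values in a measurable space $A$, and must decide whether their
law is $P$ or $Q$. Write $p,q$ for the densities of $P,Q$ with respect
to a $\sigma$-finite measure $\lambda$. A randomised test is a
measurable function $T:A^n\to[0,1]$, whose value is the probability of
deciding in favour of $P$. Its error probabilities are
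$$e_{1,n}=\int T\,dQ^n\quad\mbox{and}\quad e_{2,n}=\int(1-T)\,dP^n.$$
The quantity studied in this note is
$$E_1^*(n,\delta):=\inf\{e_{1,n}\;:\;e_{2,n}\leq e^{-n\delta}\},
\qquad 0<\delta<D(Q\|P),$$
where $D(\cdot\|\cdot)$ is relative entropy. Logarithms are natural.

\subsection{Background}

Hoeffding~\cite{hoeffding} identified the exponential rate of decay of
$E_1^*(n,\delta)$ as
$$D(\delta):=\inf_{P':D(P'\|P)\leq\delta}D(P'\|Q).$$
The polynomial prefactor goes back to Csisz\'{a}r and Longo~\cite{CL}.
See~\cite{vazquez} for exact asymptotics, \cite{AW} for nonasymptotic
lower bounds on finite alphabets, and~\cite{chengliu,VE} for recent
quantum and composite versions. Lungu and
Kontoyiannis~\cite[Theorems~3.1 and~3.2]{LK} gave explicit constants
$C,C'$ for which
\begin{equation}
C'\leq\log E_1^*(n,\delta)+nD(\delta)+\frac{\log n}{2(1-\alpha^*)}\leq C.
\label{eq:main}
\end{equation}
Here $\alpha^*\in(0,1)$ is the tilting parameter of
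Proposition~\ref{prop:alpha} below. The upper bound holds for every
$n$, and the lower bound beyond an explicit sample size.

The difficult half of~(\ref{eq:main}) is the lower bound. Its proof
in~\cite{LK} uses a tilt that varies with $n$, the Berry-Ess\'{e}en
theorem, a converse for the Stein regime, and several Taylor
expansions. The simplest earlier proof of bounds of this form that we
know is due to Nakibo\u{g}lu~\cite[Lemma~3.4]{nak}. His constants are
different, and his setting is more general; for instance, the samples
need not be identically distributed. He keeps the tilt fixed, and shows
that the log-likelihood ratio falls in a suitable window of bounded
length with tilted probability at least of order $1/\sqrt n$. This
local estimate is the substantial step, and it is supplied by the
Berry-Ess\'{e}en theorem.

\subsection{Finite-$n$ bounds by smoothing}

Like Nakibo\u{g}lu, we use a fixed tilt and a threshold displaced by an
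amount of order $\log n$. The simplification is that the local estimate
is read off from an exact formula. Let $S_n$ be the centred
log-likelihood ratio under the tilted law. There is an independent
random variable $Y$, whose law does not depend on $n$, such that
$S_n+Y$ has density
\begin{equation}
y\mapsto\frac{\BBE[S_{n+1}\IND_{\{S_{n+1}>y\}}]}{\BBE[S_{n+1}^2]}.
\label{eq:idea}
\end{equation}
Near the origin the numerator is of order $\sqrt n$ and the denominator
is of order $n$, which accounts for the factor $1/\sqrt n$. Moreover,
the two error probabilities are expectations weighted by exponentials
of $S_n$, so adding $Y$ merely multiplies each of them by a constant.

The law of $Y$ is the zero-bias distribution of Goldstein and Reinert,
and~(\ref{eq:idea}) is contained in~\cite[Lemma~2.1]{GR}. Its use for
{\em upper} bounds on the probability of an interval is Stein's
concentration argument~\cite{HC,BC}. We reprove what we need of both.
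The contribution here is an elementary {\em lower} bound
on~(\ref{eq:idea}) and its use as a converse for hypothesis testing;
we are not aware of either in earlier work.

Theorem~\ref{thm:ach} below is the upper bound in~(\ref{eq:main}), with
the same $C$. Theorem~\ref{thm:conv} is a lower bound with a new
constant $C''$, and its proof uses no limit theorem. Both assume only
that $D(P\|Q)$ and $D(Q\|P)$ are finite, which is implied by the third
moment conditions of~\cite{LK}. Corollary~\ref{cor:LK} checks that
Theorem~\ref{thm:conv} contains the converse of~\cite{LK}, with its
constant and its range of $n$. The decimal constants below are chosen
for the sake of that comparison.

As an illustration, take the example of~\cite{LK}, where $P$ and $Q$
are Bernoulli with parameters $0.6$ and $0.25$, and let
$\delta\approx0.07$ be the rate for which $\alpha^*=1/2$. Then
$C\approx1.5$. The converse of~\cite{LK} has $C'\approx-7.0$ and needs
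more than $3100$ samples, whereas Theorem~\ref{thm:conv} has
$C''\approx-1.6$ and needs about $550$.

\section{Preliminaries}

From now on, $D(P\|Q)$ and $D(Q\|P)$ are finite and $0<\delta<D(Q\|P)$.
Thus $P$ and $Q$ are distinct and mutually absolutely continuous, and
we may assume that $p,q>0$. Put
$$h=\log\frac pq,\qquad
\kappa(z)=\log\int p^zq^{1-z}\,d\lambda,\qquad
q_z=p^zq^{1-z}e^{-\kappa(z)},\qquad z\in[0,1],$$
and let $Q_z$ be the probability measure with density $q_z$. The next
fact is classical~\cite{CL,blahut}; a proof is included in the
Appendix.

\begin{proposition}[The optimal tilt]
\label{prop:alpha}
Exactly one $\alpha^*\in(0,1)$ satisfies $D(Q_{\alpha^*}\|P)=\delta$,
and for this value $D(Q_{\alpha^*}\|Q)=D(\delta)$.
\end{proposition}

Write $\alpha=\alpha^*$ and $\beta=1-\alpha^*$. Let $X_1,X_2,\ldots$ be
i.i.d.\ with law $Q_\alpha$, and define
$$\mu=\BBE h(X_1),\qquad \xi_i=h(X_i)-\mu,\qquad S_n=\xi_1+\cdots+\xi_n.$$
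With $\xi=\xi_1$, let
\begin{equation}
\sigma^2=\BBE\xi^2,\qquad\rho=\BBE|\xi|^3,\qquad
w=\rho/\sigma^2,\qquad s=\sigma\sqrt{n+1}.
\label{eq:moments}
\end{equation}
These are positive and finite, since $\xi$ is nonconstant and has a
finite moment generating function near zero. By Jensen's inequality,
$w\geq\sigma$.

Under $Q_\alpha$, the functions
$\log(q/q_\alpha)=-\alpha h+\kappa(\alpha)$ and
$\log(p/q_\alpha)=\beta h+\kappa(\alpha)$ have means $-D(\delta)$ and
$-\delta$. Their values at $X_i$ are therefore $-\alpha\xi_i-D(\delta)$
and $\beta\xi_i-\delta$. So every test $T=T(X_1,\ldots,X_n)$ satisfies
\begin{equation}
e_{1,n}=e^{-nD(\delta)}\,\BBE\big[Te^{-\alpha S_n}\big],\qquad
e_{2,n}=e^{-n\delta}\,\BBE\big[(1-T)e^{\beta S_n}\big].
\label{eq:tilt}
\end{equation}

We now define the smoothing variable. Since $\BBE\xi=0$,
$$\gamma(y):=\frac{1}{\sigma^2}\BBE\big[\xi\IND_{\{\xi>y\}}\big]
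=\frac1{\sigma^2}\BBE\big[\xi(\IND_{\{\xi>y\}}-\IND_{\{0>y\}})\big],$$
and the last integrand is nonnegative. Tonelli's theorem gives, for
measurable $f\geq0$,
\begin{equation}
\int f(y)\gamma(y)\,dy
=\frac1{\sigma^2}\BBE\Big[\xi\int_0^\xi f(y)\,dy\Big].
\label{eq:zb}
\end{equation}
Taking $f=1$ shows that $\gamma$ is a probability density. Let $Y$ have
density $\gamma$ and be independent of the $X_i$. Taking $f(y)=|y|$
gives $\BBE|Y|=w/2$. Taking exponentials, and changing measure back to
$Q$ or $P$, gives the two finite constants
\begin{align}
a&:=\BBE e^{-\alpha Y}
=-\frac{\BBE[\xi e^{-\alpha\xi}]}{\alpha\sigma^2}
=e^{D(\delta)}\,\frac{D(Q\|P)+\mu}{\alpha\sigma^2},
\label{eq:a}\\
b&:=\BBE e^{\beta Y}
=\frac{\BBE[\xi e^{\beta\xi}]}{\beta\sigma^2}
=e^{\delta}\,\frac{D(P\|Q)-\mu}{\beta\sigma^2}.
\label{eq:b}
\end{align}

The following lemma takes the place of Gaussian approximation.

\begin{lemma}[Density of the smoothed sum]
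\label{lem:key}
For each $n\geq1$, the random variable $(S_n+Y)/s$ has a density $\psi$
such that
$$\frac1{\sqrt8}\Big(1-x^2-\frac{1.8\,w}{s}\Big)\leq\psi(x)\leq\frac12,
\qquad x\in\RL.$$
\end{lemma}

\noindent{\sc Proof. }
By independence, and then by symmetry among $\xi_1,\ldots,\xi_{n+1}$,
the density of $S_n+Y$ at $y$ is
$$\BBE\gamma(y-S_n)
=\frac1{\sigma^2}\BBE\big[\xi_{n+1}\IND_{\{S_{n+1}>y\}}\big]
=\frac1{s^2}\BBE\big[S_{n+1}\IND_{\{S_{n+1}>y\}}\big].$$
Hence $\psi(x)=\BBE[U\IND_{\{U>x\}}]$, where $U=S_{n+1}/s$ has mean $0$
and variance $1$. In particular,
$0\leq\psi(x)\leq\psi(0)=\frac12\BBE|U|\leq\frac12$.

The variable $U+Y/s$ is $(S_n+Y)/s$ plus an independent term, so its
density is also at most $\psi(0)$. For $r\geq0$, the tent function
$y\mapsto(r-|y-x|)^+$ is $1$-Lipschitz and has integral $r^2$.
Comparing its values at $U$ and at $U+Y/s$, we get
\begin{equation}
\BBE(r-|U-x|)^+\leq r^2\psi(0)+\frac w{2s}.
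\label{eq:tent}
\end{equation}
We use this twice. For $x=0$ and $r=\sqrt2$, the left side is at least
$\sqrt2-2\psi(0)$. For arbitrary $x$ and $r=|x|$, the tent equals $|y|$
between $0$ and $x$, so the left side is at least $\psi(0)-\psi(x)$.
Therefore,
$$\psi(0)\geq\frac1{\sqrt8}-\frac w{8s}
\qquad\mbox{and}\qquad
\psi(x)\geq(1-x^2)\psi(0)-\frac w{2s}.$$
As $5/8<1.8/\sqrt8$, these give the lower bound for $|x|\leq1$. For
$|x|>1$ it is trivial.
\qed

\section{Finite-sample bounds}

In both proofs below, $V$ and $V'$ are exponential random variables
with mean $1$, independent of each other and of everything else.

\begin{theorem}[Achievability]
\label{thm:ach}
Suppose $D(P\|Q)$ and $D(Q\|P)$ are finite and $0<\delta<D(Q\|P)$.
For $z>0$ let
$$B_z=\frac1{z\sigma\sqrt{2\pi}}+\frac\rho{\sigma^3}.$$
Then, for every $n\geq1$,
$$\log E_1^*(n,\delta)\leq-nD(\delta)-\frac{\log n}{2\beta}+C,
\qquad C=\log B_\alpha+\frac\alpha\beta\log B_\beta.$$
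\end{theorem}

\noindent{\sc Proof. }
The Berry-Ess\'{e}en theorem for i.i.d.\ summands~\cite{KS} says that
the distribution function of $S_n/(\sigma\sqrt n)$ is uniformly within
$\rho/(2\sigma^3\sqrt n)$ of the standard normal one. So every
interval $I$, of length $|I|$, satisfies
\begin{equation}
\BBP(S_n\in I)\leq\frac1{\sqrt n}
\Big(\frac{|I|}{\sigma\sqrt{2\pi}}+\frac\rho{\sigma^3}\Big).
\label{eq:interval}
\end{equation}
Take $T=\IND_{\{S_n\geq t\}}$. Conditioning on $V$,
\begin{align*}
\BBE\big[Te^{-\alpha(S_n-t)}\big]
&=\BBP(t\leq S_n\leq t+V/\alpha)\leq B_\alpha/\sqrt n,\\
\BBE\big[(1-T)e^{\beta(S_n-t)}\big]
&=\BBP(t-V/\beta\leq S_n<t)\leq B_\beta/\sqrt n.
\end{align*}
Choose $t$ so that $e^{-\beta t}=B_\beta/\sqrt n$.
Then~(\ref{eq:tilt}) gives $e_{2,n}\leq e^{-n\delta}$ and
$e_{1,n}\leq e^{-nD(\delta)}(B_\alpha/\sqrt n)(B_\beta/\sqrt n)^{\alpha/\beta}$,
as required.
\qed

\noindent{\sc Remark. }
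The Berry-Ess\'{e}en theorem serves only to obtain the number
$\sqrt{2\pi}$. Indeed, by~(\ref{eq:zb}) and the inequality
$y-w/2\leq y^2/(2w)$,
$$\BBP(|Y|>w/2)=\sigma^{-2}\,\BBE\big[|\xi|(|\xi|-w/2)^+\big]\leq1/2.$$
If $S_n\in I$ and $|Y|\leq w/2$, then $S_n+Y$ lies in a fixed interval
of length $|I|+w$. So Lemma~\ref{lem:key} gives
$\BBP(S_n\in I)\leq(|I|+w)/s$, which implies~(\ref{eq:interval}) with
$1$ in place of $\sqrt{2\pi}$. Using this instead increases $C$ by at
most $(\log2\pi)/(2\beta)$.

\begin{theorem}[Converse]
\label{thm:conv}
Under the assumptions of Theorem~\ref{thm:ach}, and with $a,b$ given
by~{\em(\ref{eq:a})} and~{\em(\ref{eq:b})},
$$\log E_1^*(n,\delta)\geq-nD(\delta)-\frac{\log n}{2\beta}+C'',
\qquad
C''=\frac1\beta\log\frac{0.236}{\sigma\beta^\alpha a^\beta b^\alpha},$$
whenever
\begin{equation}
\beta\sigma\sqrt n\geq3.6+3|\log b|+\beta(6w+5).
\label{eq:range}
\end{equation}
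\end{theorem}

\noindent{\sc Proof. }
Let $T$ be a test with $e_{2,n}\leq e^{-n\delta}$. Put
$u=e^{nD(\delta)}e_{1,n}$ and $W=S_n+Y$. Since $Y$ is independent of
the data,~(\ref{eq:tilt}) gives
$$\BBE\big[Te^{-\alpha W}\big]=au,\qquad
\BBE\big[(1-T)e^{\beta W}\big]\leq b.$$
The function $k(x)=\min\{e^{-x},e^{\beta x}\}$ lies below both
$e^{-\alpha x}$ and $e^{\beta x}$, and it is $1+1/\beta$ times the
density of $V'-V/\beta$. Hence, for any $t\in\RL$,
\begin{equation}
ae^{\alpha t}u+be^{-\beta t}\geq\BBE k(W-t)
=\frac1s\int k(x)\psi\Big(\frac{t+x}s\Big)dx
=\Big(\frac1s+\frac1{\beta s}\Big)\BBE\psi(R),
\label{eq:oneshot}
\end{equation}
where $R=(t+V'-V/\beta)/s$.

Let $c=0.24$, and choose $t$ so that $be^{-\beta t}=c/(\beta s)$. Then
$t$ grows like $\log n$ and $s$ like $\sqrt n$, so for large $n$,
\begin{equation}
\BBE R^2+\frac{1.8\,w}{s}\leq0.32.
\label{eq:small}
\end{equation}
A short calculation in the Appendix shows that~(\ref{eq:range}) is
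enough for this. Lemma~\ref{lem:key} now gives
$\BBE\psi(R)\geq0.68/\sqrt8>c$, so~(\ref{eq:oneshot}) implies
$ae^{\alpha t}u\geq c/s$. By the choice of $t$, this says that
$$u^\beta\geq\frac c{s\beta^\alpha a^\beta b^\alpha}.$$
Finally,~(\ref{eq:range}) and $w\geq\sigma$ force $n\geq36$, so
$c/s\geq0.236/(\sigma\sqrt n)$.
\qed

It remains to compare these results with~\cite{LK}. The quantities
$\sigma^*,\rho^*$ used in the proofs there are the $\sigma,\rho$
of~(\ref{eq:moments}); see equations (27), (29) and (38) of that paper.
We read both of its theorems in this way. (The statement of its
Theorem~3.1 misprints $\log(dP/dQ)$ as $\log(dQ_{\alpha^*}/dP)$ in the
definitions of $\sigma^*,\rho^*$; taken literally, this would only
enlarge $C$.) Theorem~\ref{thm:ach} then has exactly the constant
of~\cite[Theorem~3.1]{LK}. The corollary below has the constant stated
in~\cite[Theorem~3.2]{LK}, and needs only the second of the three
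conditions on $n$ imposed there. Its proof is a comparison of
constants, given in the Appendix.

\begin{corollary}[The converse of Lungu and Kontoyiannis]
\label{cor:LK}
In the setting of Theorem~\ref{thm:ach}, let $\sigma_0^2$ be the
infimum of the variance of $h$ under $Q_z$, and $\rho_0$ the supremum
of its third absolute central moment, over $z\in(0,1)$. Suppose that
$\sigma_0>0$ and $\rho_0<\infty$, and put
\begin{align*}
m&=-2\sqrt{2\pi}\,\beta\,(\rho_0/\sigma_0^3+1)\sqrt{\sigma^2+\rho_0},\\
C'&=\frac{\log2}\beta-\frac{(\sigma^2+2\rho_0)(1+\beta)}{2\beta}
-\frac{|\sigma_0^2-\rho_0|}2+m.
\end{align*}
Then $C'<C''$, and~{\em(\ref{eq:range})} holds whenever
\begin{equation}
n>\frac{(\sigma^2+2\rho_0-2m+2\log2)^2}{\beta^2\sigma^4}.
\label{eq:LKrange}
\end{equation}
In particular, the lower bound in~{\em(\ref{eq:main})} holds for all
such $n$.
\end{corollary}

\appendix
\section*{Appendix}

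\noindent{\sc Proof of Proposition~\ref{prop:alpha}. }
The cumulant generating function $\kappa(z)=\log\int e^{zh}dQ$ is
finite on $[0,1]$. So it is smooth on $(0,1)$, where
$\kappa',\kappa'',\kappa'''$ are the mean, variance and third central
moment of $h$ under $Q_z$. In particular $\kappa''>0$. Since
$p^zq^{1-z}\leq p+q$ and $(p+q)|h|$ is integrable, dominated
convergence shows that $\kappa$ and $\kappa'$ extend continuously to
$[0,1]$, with
$$\kappa(0)=\kappa(1)=0,\qquad\kappa'(0)=-D(Q\|P),\qquad
\kappa'(1)=D(P\|Q).$$
From the definition of $q_z$ and integration by parts,
\begin{equation}
\begin{aligned}
D(Q_z\|P)&=-(1-z)\kappa'(z)-\kappa(z)=\int_z^1(1-y)\kappa''(y)\,dy,\\
D(Q_z\|Q)&=z\kappa'(z)-\kappa(z)=\int_0^zy\kappa''(y)\,dy.
\end{aligned}
\label{eq:div}
\end{equation}
Thus $D(Q_z\|P)$ decreases strictly and continuously from $D(Q\|P)$ to
$0$, and it equals $\delta$ at a unique point $\alpha\in(0,1)$. If
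$D(P'\|P)\leq\delta$ and $D(P'\|Q)<\infty$, then, with
$\beta=1-\alpha$,
$$\alpha D(P'\|P)+\beta D(P'\|Q)=D(P'\|Q_\alpha)-\kappa(\alpha)
\geq-\kappa(\alpha)=\alpha\delta+\beta D(Q_\alpha\|Q).$$
Hence $D(P'\|Q)\geq D(Q_\alpha\|Q)$, with equality for $P'=Q_\alpha$.
\qed

\noindent{\sc Proof that~(\ref{eq:range}) implies~(\ref{eq:small}). }
Put $N=\beta s$ and $L=\log(N/c)$, so that
$NR=(L-V)+\log b+\beta V'$. By~(\ref{eq:range}), the three numbers
$$\theta_1=\frac{3.6}N,\qquad
\theta_2=\frac{3(|\log b|+\sqrt2\beta)}N,\qquad
\theta_3=\frac{6w}s$$
have sum at most $1$; in particular $L\geq\log15$. The function
$((L-1)^2+1)e^{-L}$ has derivative $-(L-2)^2e^{-L}\leq0$, so
$$\frac{\BBE(L-V)^2}{N^2}=\frac{(L-1)^2+1}{N^2}
\leq\frac{(\log15-1)^2+1}{3.6\,N}\leq0.55^2\,\theta_1.$$
By Minkowski's inequality, and then by
$\sqrt{\theta_1}\leq1-\theta_2/2$ and $\theta_1+\theta_3\leq1-\theta_2$,
$$\BBE R^2+\frac{1.8\,w}s
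\leq\Big(0.55\sqrt{\theta_1}+\frac{\theta_2}3\Big)^2+0.3\,\theta_3
\leq0.3025+0.065\,\theta_2-0.07\,\theta_2^2.$$
The maximum of this quadratic is less than $0.32$.
\qed

\noindent{\sc Proof of Corollary~\ref{cor:LK}. }
Put
$$v=\rho_0/\sigma^2,\qquad\tau=\sigma^2+2\rho_0=\sigma^2(1+2v),\qquad
K=5(v+\sigma)\sqrt{1+v}.$$
Then $v\geq w\geq\sigma$. Also $-m\geq\beta K$, because
$\sigma_0\leq\sigma$ and $2\sqrt{2\pi}>5$. We have
$\tau\geq\sigma^2+2\sigma^3$, and the tangents to this convex function
of $\sigma$ at $0.626$ and at $0.5$ give
\begin{equation}
\tau\geq3.6\,\sigma-\log4,\qquad\tau\geq2.5\,\sigma-0.75.
\label{eq:tangents}
\end{equation}

We first bound $a$ and $b$. Since $|\kappa'''|\leq\rho_0$, we have
$\kappa''(z)\leq\sigma^2+\rho_0|z-\alpha|$. By Jensen's inequality,
also $\kappa''\leq\rho_0^{2/3}\leq\rho_0/\sigma$. Thus
$H:=\sup\kappa''\leq\min\{\tau,v\sigma\}$, and~(\ref{eq:div}) gives
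$D(\delta)\leq\alpha^2H/2$ and $\delta\leq\beta^2H/2$.
In~(\ref{eq:a}) and~(\ref{eq:b}), we have
$D(Q\|P)+\mu=\int_0^\alpha\kappa''$ and
$D(P\|Q)-\mu=\int_\alpha^1\kappa''$. Therefore,
\begin{equation}
a\leq e^{\alpha^2H/2}(1+\alpha v/2),\qquad
b\leq e^{\beta^2H/2}(1+\beta v/2).
\label{eq:abbounds}
\end{equation}

{\em The range of $n$.}
Condition~(\ref{eq:LKrange}) implies $\beta\sigma\sqrt n>N_1+\beta N_2$,
where $N_1=(\tau+\log4)/\sigma$ and $N_2=2K/\sigma$. Here
$N_1\geq2v\sigma$, and
$$N_2=10(v/\sigma+1)\sqrt{1+v}\geq20\max\{1,v/\sqrt\sigma\}
\geq8.6+11.4\,v/\sqrt\sigma.$$
The arithmetic-geometric mean inequality gives
$0.5\,\sigma+11.4/\sqrt\sigma\geq3(0.5\cdot5.7^2)^{1/3}>7.5$, so
$N_1+N_2\geq8.6+1.5\,v\sigma+7.5\,v$. Since $N_1\geq3.6$
by~(\ref{eq:tangents}),
$$N_1+\beta N_2\geq3.6+\beta(N_1+N_2-3.6)
\geq3.6+1.5\,\beta v(\sigma+1)+\beta(6v+5).$$
On the other hand,~(\ref{eq:abbounds}) and
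$\log b\geq\beta\,\BBE Y\geq-\beta w/2$ show that
$|\log b|\leq\beta v(\sigma+1)/2$. This proves~(\ref{eq:range}).

{\em The constant.}
By~(\ref{eq:abbounds}) and the weighted arithmetic-geometric mean
inequality,
$$a^\beta b^\alpha\leq e^{\alpha\beta H/2}(1+\alpha\beta v)
\leq e^{\beta\tau/2}(1+v/4).$$
Also $\beta C'\leq\log2-(1+\beta)\tau/2-K\beta^2$. Using
$\beta^\alpha\leq e^{1/e}\beta$ and
$\beta e^{-K\beta^2}\leq(2eK)^{-1/2}$, we obtain
$$0.236\,e^{\beta(C'-C'')}
\leq2\sigma\beta^\alpha(1+v/4)e^{-\tau/2-K\beta^2}
\leq2e^{1/e}\sqrt{\frac J{10e}},$$
where
$$J=\frac{\sigma^2e^{-\tau}(1+v/4)^2}{(v+\sigma)\sqrt{1+v}}.$$
As $2e^{1/e}\sqrt{0.18/(10e)}<0.236$, it suffices to show that
$J\leq0.18$.

If $v\geq1$, then $\sigma^2e^{-\tau}\leq1/(e(1+2v))$ and
$(1+v/4)^2\leq\frac58v(1+2v)$. So $J\leq5/(8\sqrt2\,e)<0.18$.

If $v\leq1$, then $(1+v/4)^2\leq1.11\sqrt{1+v}$, since this holds at
$v=0$ and $v=1$, the left side is convex, and the right side is
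concave. Using $v+\sigma\geq2\sigma$ and~(\ref{eq:tangents}), we get
$J\leq0.555\,\sigma e^{0.75-2.5\sigma}\leq0.222\,e^{-1/4}<0.18$.
\qed

\end{document}
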